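\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\intr}{int}
\allowdisplaybreaks

\begin{document}

\title{Fourth-Root Linear Convergence of Windowed FISTA\\ for Local Operators in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the least-square model with $\ell_1$-regularization on a two-dimensional image with $N$ pixels. Suppose that the matrix is local, meaning that each measurement involves only pixels within a fixed distance, and that a bound $\kappa$ on the condition number of the smooth part is known. By its linear rate, FISTA reaches relative error $\varepsilon$ in $O(N\sqrt{\kappa}\log(1/\varepsilon))$ operations. We show that the square root is not intrinsic. A deterministic variant of FISTA needs only $O(N\kappa^{1/4}\,\mathrm{polylog}(N\kappa)\log(1/\varepsilon))$ exact arithmetic operations, for every local matrix and all data. The exponent $1/4$ uses fast matrix multiplication, and becomes $3/10$ with classical multiplication. The blur may vary in space, and no sparsity or nondegeneracy of the solution is assumed. The method takes proximal steps on overlapping windows and adds a gradient correction generated by a barrier function. A Lyapunov function shows that this correction preserves acceleration and makes the trajectory short in the barrier metric, so that the window problems can be solved at nearly linear amortized cost. Without strong convexity, the same method replaces the factor $\varepsilon^{-1/2}$ in the cost of FISTA by $\varepsilon^{-1/4}$, up to logarithms and again with fast matrix multiplication. Corresponding gains follow for isotropic total variation denoising and deblurring.
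\end{abstract}

\section{Introduction}
\label{sec: intro}

Recovering an image from blurred measurements is a basic linear inverse problem. A standard formulation with sparse representation is
\begin{equation}
\label{eqn: lasso}
\min_x\ \frac12\|Ax-b\|^2+\lambda\|x\|_1,
\end{equation}
where $x$ is an image with $N$ pixels. The standard solvers are the iterative shrinkage-thresholding algorithm (ISTA)~\citep{daubechies2004} and its accelerated version FISTA~\citep{beck2009fast}. For a blur of fixed size, an iteration of either costs $O(N)$ operations.

Li, Shi and Yuan~\citep{li2022linear} observed linear convergence in a deblurring experiment and argued that the least-square term should be treated as strongly convex, even when $A$ is ill-conditioned. Let $\mu I\preceq A^TA\preceq LI$ and $\kappa=L/\mu$. They proved contraction factors of the form $1-\Theta(1/\kappa)$ for ISTA and $1-\Theta(1/\sqrt\kappa)$ for FISTA, in the objective value and in the squared proximal subgradient norm. The resulting cost of relative error $\varepsilon$ is
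\begin{equation}
\label{eqn: fista-cost}
O\big(N\sqrt\kappa\,\log(1/\varepsilon)\big).
\end{equation}

\paragraph{The price of ill-conditioning}
The test matrix of~\citep{li2022linear} has $\kappa\approx10^{10}$. At such values, what matters in~\eqref{eqn: fista-cost} is the exponent of $\kappa$. For black-box gradient methods the exponent $1/2$ is optimal~\citep{nesterov2004}. A blur, however, is not a black box: its entries are known, and it couples only nearby pixels of a plane. We ask whether this alone allows a smaller exponent.

There is a natural attempt. An iteration of FISTA moves information by a bounded number of pixels. If the proximal step instead solves the problem on overlapping windows of width about $h\le\sqrt\kappa$, then about $\sqrt\kappa/h$ iterations halve the error. For a linear system this is a real gain, since each window is factorized once and later solves take nearly linear time. For~\eqref{eqn: lasso}, each window problem is itself nonsmooth, and its active set may change at every iteration. Solving it afresh in $h^3$ operations, the cost suggested by interior point methods with nested dissection~\citep{dong2023}, cancels the gain exactly. We remove this obstacle by changing the dynamics of FISTA.

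\subsection{Main contributions}
\label{subsec: contributions}

We study the composite problem
\begin{equation}
\label{eqn: composite}
\min_x\ \Phi(x):=f(x)+g(x),\qquad f(x)=\frac12\|Ax-b\|^2,\qquad g(x)=\sum_i g_i(x_i),
\end{equation}
where $i$ ranges over a two-dimensional grid and $A$ is local with a fixed radius (Definition~\ref{defn: local}). The regularizer is an $\ell_1$-penalty with optional box constraints, or is described pixelwise by self-concordant barriers on bounded sets (Definition~\ref{defn: admissible}). Costs are counted in exact arithmetic. Throughout,
\begin{equation}
\label{eqn: gamma}
\gamma=\tfrac14\ \text{ with fast matrix multiplication},\qquad \gamma=\tfrac3{10}\ \text{ with classical multiplication}.
\end{equation}

\paragraph{FISTA with barrier damping}
We add to the proximal step a multiple of $\nabla\phi(w_k)-\nabla\phi(w_{k-1})$, where $\phi$ is a barrier. This is a gradient correction in the sense of~\citep{shi2022}, generated by the barrier instead of the objective. It telescopes in the Lyapunov function, so the accelerated rate is preserved. It also dissipates energy. As a result, after the first step, the whole trajectory in an average window has length $\tO(h)$ in the barrier metric (Theorem~\ref{thm: damped}). This is the usual length bound for a \emph{single} interior point solve on that window. We show that the nonlinear work can be charged to this length (Theorem~\ref{thm: cost}).

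\paragraph{Linear convergence beyond the square root}
For~\eqref{eqn: lasso} with any local $A$, known bounds $\mu>0$ and $L$, and arbitrary $b$ and $\lambda\ge0$, we reach relative error $\varepsilon$ in
\[
O\big(N\kappa^{\gamma}\,\mathrm{polylog}(N\kappa)\,\log(1/\varepsilon)\big)
\]
operations (Theorem~\ref{thm: lasso}). The bound holds for the objective value and for the squared proximal subgradient norm.

\paragraph{Problems without strong convexity}
Given a bound $R$ on the distance to a minimizer, we reach objective error $\varepsilon$ in $\tO(N(LR^2/\varepsilon)^{\gamma})$ operations (Corollary~\ref{coro: convex}). Thus, for $\gamma=1/4$ and up to logarithms, the work of $k$ iterations of FISTA gives error $LR^2/k^4$ in place of $LR^2/k^2$. For isotropic total variation denoising and deblurring, accuracy $\delta$ per pixel costs $\tO(N\delta^{-2\gamma})$ (Corollary~\ref{coro: tv}), compared with the classical $O(N/\delta)$~\citep{beck2009tv,chambolle2011}.

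\subsection{Related works and organization}
\label{subsec: related}

Recent work gives an optimal first-order method for strongly convex composite problems~\citep{upadhyaya2026}, which necessarily retains the order $\sqrt\kappa$. The same order appears in the tight bounds for Douglas--Rachford splitting and ADMM~\citep{giselsson2017}. Multilevel and preconditioned methods for deblurring continue to be developed~\citep{aleotti2026,tolah2026}. Nearly linear time is known for special Hessians, such as graph Laplacians under nonnegativity constraints~\citep{chen2021}. We know of no earlier bound $\tO(N\kappa^c)$ with $c<1/2$ for~\eqref{eqn: lasso} that holds for all local matrices in two dimensions.

The closest earlier work comes from two directions. In domain decomposition, splitting a constraint among subspaces goes back at least to Tai~\citep{tai2003}. Momentum was combined with subdomain solves by Lee and Park~\citep{lee2019} and Park~\citep{park2021}. These results concern the outer iterations, and our Lemma~\ref{lem: localization} is a standard estimate of this kind. In interior point theory, Dong, Goranci, Li, Sachdeva and Ye~\citep{dong2023} solve linear programs with separators of size $O(\sqrt N)$ in $\tO(N^{3/2})$ operations. They use low-rank updates of nested dissection~\citep{george1973,lipton1979}, and Lemma~\ref{lem: dissection} is a version of their technique. The dyadic schedule of updates is also borrowed from robust interior point methods~\citep{cohen2021,lee2021}. Our bound $N\kappa^{1/4}$ is below both $N\sqrt\kappa$ and $N^{3/2}$ when $1\ll\kappa\ll N^2$.

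Hessian-driven damping is studied in~\citep{alvarez2002}, gradient correction in~\citep{shi2022}, and Bregman and interior proximal terms in~\citep{chen1993,auslender2006}. What is new here is the use of barrier damping to bound the length of an accelerated trajectory, and the resulting amortization of the window problems over all iterations.

Section~\ref{sec: prelim} gives definitions and standard facts. Section~\ref{sec: inequalities} introduces the windows and proves two inequalities. Section~\ref{sec: damped} analyzes the damped iteration, and Section~\ref{sec: cost} bounds its cost. The main results are derived in Section~\ref{sec: linear} and discussed in Section~\ref{sec: discussion}.

\section{Preliminaries}
\label{sec: prelim}

Let $\Lambda=\{1,\dots,n\}^2$ and $N=n^2$ with $n\ge2$. The vectors $x$ and $Ax$ have one block of bounded dimension for each pixel. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_M^2=\ip{v}{Mv}$ for $M\succeq0$. A number $L>0$ with $\|A\|^2\le L$ is given, $x^\star$ is a minimizer of~\eqref{eqn: composite}, and $\Phi^\star=\Phi(x^\star)$.

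\begin{defn}
\label{defn: local}
For an integer $\rho\ge1$, the matrix $A$ is $\rho$-local if its block $A_{ji}$ vanishes whenever $\|i-j\|_\infty>\rho$.
\end{defn}

Examples are blurs of fixed support, whether or not they vary in space, pixel masks, and finite differences. So are their products with a compactly supported wavelet transform with a fixed number of levels, when the coefficients are stored in place. Periodic boundary conditions are included by ordering each coordinate as $1,n,2,n-1,\dots$, which at most doubles $\rho$.

\begin{defn}
\label{defn: admissible}
The regularizer $g$ is admissible if, up to additive constants,
\[
g_i(x_i)=\min\{\ip{c_i}{w}:\ w\in C_i,\ \pi w=x_i\},
\]
with $\min\emptyset=+\infty$. Here $C_i$ is a compact convex set of bounded dimension with nonempty interior, and $\pi$ keeps the leading coordinates of $w$. Each $C_i$ comes with a $\nu$-self-concordant barrier $\phi_i$, $\nu\ge1$, whose minimizer is known and whose gradient and Hessian cost $O(1)$ operations.
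\end{defn}

Indicators of intervals and Euclidean balls are admissible. For $\lambda|t|$ on $[-l_-,l_+]$ with $l_\pm>0$, use $w=(t_+-t_-,\,t_++t_-)$ with $t_\pm\in[0,l_\pm]$ and the logarithmic barrier. For $\lambda\|x_i\|$ on a ball of radius $r$, use $C_i=\{(x_i,\sigma):\|x_i\|\le\sigma\le r\}$ with the barrier $-\log(\sigma^2-\|x_i\|^2)-\log(r-\sigma)$. The sizes of the sets will enter only through the logarithm of
\begin{equation}
\label{eqn: size}
V(\bar x)=\sum_{i\in\Lambda}\Big[\osc_{w\in C_i}\big(\ip{c_i}{w}+\ip{\nabla_if(\bar x)}{\pi w}\big)+L\max_{w\in C_i}\|\pi w-\bar x_i\|^2\Big],
\end{equation}
where $\osc=\max-\min$.

Arithmetic operations, comparisons, roots and logarithms have unit cost. Constants in $O(\cdot)$ may depend on $\rho$, $\nu$ and the block dimensions. The notation $\tO(\cdot)$ also hides a fixed power of a logarithm, specified in each theorem. We multiply and invert $k\times k$ matrices in $O(k^\omega)$ operations, where either $\omega=3$ or $\omega=5/2$. The second choice is possible by~\citep{coppersmith1990}. In both cases~\eqref{eqn: gamma} satisfies
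\begin{equation}
\label{eqn: balance}
(\tfrac12-\gamma)(\omega-\tfrac32)=\gamma.
\end{equation}

For a barrier $\phi$, let $\|v\|_w=\|v\|_{\nabla^2\phi(w)}$, and let $\|\cdot\|_w^*$ be the dual norm. With $\phi^*$ the convex conjugate, the Fenchel--Young gap is
\[
D(w,p)=\phi(w)+\phi^*(p)-\ip{p}{w}\ge0.
\]

\begin{theorem}[Sections 4.1 and 4.2 in~\citep{nesterov2004}]
\label{thm: barrier}
Let $\phi$ be a $\vartheta$-self-concordant barrier for a compact convex set $C$, and let $w\in\intr C$.
\begin{itemize}
\item[\textbf{(a)}] If $r=\|v-w\|_w<1$, then $v\in\intr C$ and $(1-r)^2\nabla^2\phi(w)\preceq\nabla^2\phi(v)\preceq(1-r)^{-2}\nabla^2\phi(w)$.
\item[\textbf{(b)}] If $v\in\intr C$ and $r=\|v-w\|_w$, then $\phi(v)\ge\phi(w)+\ip{\nabla\phi(w)}{v-w}+\frac14\min\{r,r^2\}$.
\item[\textbf{(c)}] If $r=\|p-\nabla\phi(w)\|_w^*$, then $D(w,p)\ge\frac14\min\{r,r^2\}$. If $r\le\frac12$, then also $D(w,p)\le r^2$.
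\item[\textbf{(d)}] For $v\in C$ and $0<\theta\le1$, we have $\ip{\nabla\phi(w)}{v-w}\le\vartheta$ and $\phi((1-\theta)v+\theta w)\le\phi(w)+\vartheta\log(1/\theta)$.
\end{itemize}
On a product of sets, the sum of the barriers is a self-concordant barrier, and the parameters add.
\end{theorem}

Finally, let $G(x)=L\big(x-\mathrm{prox}_{g/L}(x-\nabla f(x)/L)\big)$ be the proximal subgradient of~\citep{li2022linear} with step size $1/L$. The ISTA step $x^+=x-G(x)/L$ satisfies~\citep[Lemma 2.3]{beck2009fast}
\begin{equation}
\label{eqn: ista}
\Phi(x^+)\le\Phi(x)-\frac{\|G(x)\|^2}{2L},\qquad \Phi(x^+)-\Phi^\star\le\frac L2\|x-x^\star\|^2.
\end{equation}
Expanding $f$ at $x^\star$ and using $-\nabla f(x^\star)\in\partial g(x^\star)$ gives
\begin{equation}
\label{eqn: growth}
\Phi(x)-\Phi^\star\ge\frac12\|A(x-x^\star)\|^2.
\end{equation}

\section{Two inequalities for the windowed problem}
\label{sec: inequalities}

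In Sections~\ref{sec: inequalities}--\ref{sec: cost}, $A$ is $\rho$-local and $g$ is admissible. Fix an integer $h\ge2\rho$ and put $m=\min\{h,n\}$. For $a\in(h\mathbb Z)^2$ define
\[
\chi_a(i)=\Big(1-\frac{|i_1-a_1|}{h}\Big)_+\Big(1-\frac{|i_2-a_2|}{h}\Big)_+,\qquad W_a=\{i\in\Lambda:\chi_a(i)>0\}.
\]
Then $\sum_a\chi_a=1$ and $|\chi_a(i)-\chi_a(j)|\le2\|i-j\|_\infty/h$. The nonempty sets $W_a$ are the \emph{windows}. There are $O(N/m^2)$ of them, and each is a rectangle with sides at most $2m$. A pixel lies in at most four windows, and is within distance $\rho$ of at most nine.

Each window receives its own copy of the variables. Thus $w=(w_{a,i})$ ranges over $C=\prod_a\prod_{i\in W_a}C_i$. The barrier $\phi(w)=\sum_{a,i}\phi_i(w_{a,i})$ has parameter at most $4\nu N$, and we denote its minimizer by $w^c$. Define
\[
(Xw)_i=\sum_a\chi_a(i)\,\pi w_{a,i},\qquad F(w)=f(Xw)+\sum_{a,i}\chi_a(i)\ip{c_i}{w_{a,i}},
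\]
where we take the additive constants in $g$ to be zero. Averaging the copies of a pixel gives a point of $C_i$. Hence
\begin{equation}
\label{eqn: average}
\Phi(Xw)\le F(w)\qquad\text{for all }w\in C.
\end{equation}
Copying an optimal representation of $x^\star$ into every window gives $w^\star\in C$ with $F(w^\star)=\Phi^\star$. We measure steps in the seminorm
\[
\|w\|_M^2=9\sum_a\|A(\chi_a\,\pi w_a)\|^2,
\]
where $\chi_a\,\pi w_a$ is extended by zero outside $W_a$. The matrix $M$ has one diagonal block $M_a$ per window, and $M_a$ couples only pixels at distance at most $2\rho$.

The first inequality shows what is gained from wide windows.

\begin{lemma}
\label{lem: localization}
We have $\nabla^2F\preceq M$. If $\pi w_{a,i}=e_i$ for all $a$ and $i\in W_a$, then
\begin{equation}
\label{eqn: localization}
\|w\|_M^2\le C_\rho\Big(\frac12\|Ae\|^2+\frac{L}{h^2}\|e\|^2\Big),\qquad C_\rho=648\rho^2(2\rho+1)^2.
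\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: localization}]
At each pixel, at most nine terms of $AXw=\sum_aA(\chi_a\,\pi w_a)$ are nonzero. The Cauchy--Schwarz inequality gives $\|AXw\|^2\le\|w\|_M^2$, which is the first claim. For the second, write
\[
(A(\chi_ae))_j=\chi_a(j)(Ae)_j+\sum_iA_{ji}\big(\chi_a(i)-\chi_a(j)\big)e_i.
\]
The last sum is nonzero for at most nine windows. Its squared norm is at most $L(2\rho/h)^2\sum_{\|i-j\|_\infty\le\rho}\|e_i\|^2$. Since $\sum_a\chi_a(j)^2\le1$, summation over $a$ and $j$ yields
\[
\sum_a\|A(\chi_ae)\|^2\le2\|Ae\|^2+72\rho^2(2\rho+1)^2Lh^{-2}\|e\|^2.\qedhere
\]
\end{proof}

The second inequality takes the place of the pivotal inequality of~\citep{li2022linear}. The vectors $p$ and $p^-$ will approximate the barrier gradients at two consecutive iterates.

\begin{lemma}
\label{lem: pivotal}
Suppose that $w\in\intr C$, $\beta>0$ and $\nabla F(y)+M(w-y)+\beta(p-p^-)=0$. Then every $u$ satisfies
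\begin{equation}
\label{eqn: pivotal}
F(w)\le F(u)+\frac12\|u-y\|_M^2-\frac12\|u-w\|_M^2+\beta\ip{p-p^-}{u-w}.
\end{equation}
If $u\in\intr C$, then moreover
\begin{equation}
\label{eqn: telescope}
\ip{p-p^-}{u-w}\le D(u,p^-)-D(u,p)+D(w,p).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: pivotal}]
The function $F$ is a convex quadratic on the whole space with $\nabla^2F\preceq M$. Hence
\[
F(w)\le F(u)+\ip{\nabla F(y)}{w-u}+\frac12\|w-y\|_M^2.
\]
Substituting for $\nabla F(y)$ and completing the square gives~\eqref{eqn: pivotal}. By the definition of $D$, the right side of~\eqref{eqn: telescope} minus the left side equals $D(w,p^-)\ge0$.
\end{proof}

\section{Convergence of FISTA with barrier damping}
\label{sec: damped}

We now describe one \emph{cycle} of the method. Its input consists of the width $h$, an iteration count $K\ge1$, a point $\bar x$, and positive numbers $\Delta,R,V$ such that
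\begin{equation}
\label{eqn: input}
\frac12\|A(\bar x-x^\star)\|^2\le\Delta,\qquad\|\bar x-x^\star\|\le R,\qquad V(\bar x)\le V.
\end{equation}
Set
\begin{equation}
\label{eqn: parameters}
B=C_\rho\Big(\Delta+\frac{LR^2}{h^2}\Big),\quad
\theta=\min\Big\{\frac12,\frac{B}{VK^2}\Big\},\quad
\eta=\frac{B}{4\nu N\log(1/\theta)},\quad
\zeta=\frac{10^{-9}}{K^2}.
\end{equation}
Let $\phi_a$ be the barrier of window $a$. We call a pair $(w_a,p_a)$ \emph{accurate} if $w_a$ is interior and $\|p_a-\nabla\phi_a(w_a)\|_{w_a}^*\le\zeta$. By Theorem~\ref{thm: barrier}(c), its Fenchel--Young gap is at most $\zeta$.

Choose any $\bar w$ with $\pi\bar w_{a,i}=\bar x_i$ for all $a$ and $i\in W_a$. Start from $w_0=z_0=\bar w$, $p_0=0$ and $t_0=0$. For $k=1,\dots,K$, let $t_k\ge1$ solve $t_k^2-t_k=t_{k-1}^2$, and perform
\begin{equation}
\label{eqn: method}
\left\{\begin{aligned}
&y_k=\Big(1-\frac1{t_k}\Big)w_{k-1}+\frac1{t_k}z_{k-1},\\
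&\nabla F(y_k)+M(w_k-y_k)+\frac{\eta}{t_k}(p_k-p_{k-1})=0,\\
&z_k=z_{k-1}+t_k(w_k-y_k).
\end{aligned}\right.
\end{equation}
In the second line, $(w_k,p_k)$ is any solution that is accurate on every window. This equation decouples over the windows, and Section~\ref{sec: cost} constructs such a solution. The output of the cycle is $Xw_K$. As usual, $(k+1)/2\le t_k\le k$ for $k\ge1$.

For $k\ge2$, we measure the movement in window $a$ by
\[
S_{k,a}=\ip{p_{k,a}-p_{k-1,a}}{w_{k,a}-w_{k-1,a}}+3\zeta.
\]
It satisfies $S_{k,a}\ge\zeta$, because of the identity
\begin{equation}
\label{eqn: four}
\ip{p'-p}{w'-w}=D(w,p')+D(w',p)-D(w,p)-D(w',p').
\end{equation}
With the interior comparison point $u=(1-\theta)w^\star+\theta w^c$, our Lyapunov function is
\begin{equation}
\label{eqn: lyapunov}
\mathcal E(k)=\underbrace{t_k^2\big(F(w_k)-F(u)\big)}_{\text{potential}}+\underbrace{\tfrac12\|z_k-u\|_M^2}_{\text{mixed}}+\underbrace{\eta D(u,p_k)}_{\text{barrier}}.
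\end{equation}

\begin{theorem}
\label{thm: damped}
Let $A$ be $\rho$-local and $g$ admissible. Under~\eqref{eqn: input} and~\eqref{eqn: parameters}, the iteration~\eqref{eqn: method} satisfies
\begin{align}
\Phi(Xw_K)-\Phi^\star&\le\frac{32C_\rho}{K^2}\Big(\Delta+\frac{LR^2}{h^2}\Big),\label{eqn: rate}\\
\sum_{k=2}^K(k-1)\sum_aS_{k,a}&\le64\,\nu N\log(1/\theta).\label{eqn: movement}
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: damped}]
We proceed in three steps.
\begin{itemize}
\item[\textbf{(1)}] \emph{The iterative difference.} The point $u_k=(1-1/t_k)w_{k-1}+u/t_k$ satisfies
\[
t_k(u_k-y_k)=u-z_{k-1},\qquad t_k(u_k-w_k)=u-z_k=(t_k-1)(w_{k-1}-w_k)+(u-w_k).
\]
Apply~\eqref{eqn: pivotal} at $u_k$ with $\beta=\eta/t_k$, multiply by $t_k^2$, and use the convexity of $F$. This gives
\begin{align*}
&t_k^2\big(F(w_k)-F(u)\big)-t_{k-1}^2\big(F(w_{k-1})-F(u)\big)+\tfrac12\|z_k-u\|_M^2-\tfrac12\|z_{k-1}-u\|_M^2\\
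&\qquad\le-\eta(t_k-1)\ip{p_k-p_{k-1}}{w_k-w_{k-1}}+\eta\ip{p_k-p_{k-1}}{u-w_k}.
\end{align*}
There are at most $4N$ windows, so $D(w_k,p_k)\le4N\zeta$. By~\eqref{eqn: telescope},
\[
\mathcal E(k)-\mathcal E(k-1)\le-\eta(t_k-1)\ip{p_k-p_{k-1}}{w_k-w_{k-1}}+4\eta N\zeta.
\]
The first term on the right vanishes for $k=1$. Summing over $k$, we obtain
\begin{equation}
\label{eqn: summed}
\mathcal E(K)+\eta\sum_{k=2}^K(t_k-1)\sum_aS_{k,a}\le\mathcal E(0)+16\eta NK^2\zeta\le\mathcal E(0)+B.
\end{equation}

\item[\textbf{(2)}] \emph{The initial energy.} Lemma~\ref{lem: localization} gives $\|w^\star-\bar w\|_M^2\le B$. By~\eqref{eqn: size}, every $w\in C$ satisfies $\|w-\bar w\|_M^2\le9V$. By convexity, $\|u-\bar w\|_M^2\le B+9\theta V\le10B$. Theorem~\ref{thm: barrier}(d) gives
\[
D(u,0)=\phi(u)-\phi(w^c)\le4\nu N\log(1/\theta).
\]
Hence $\mathcal E(0)\le6B$.

\item[\textbf{(3)}] \emph{The final energy.} Expanding $f$ at $\bar x$ and using~\eqref{eqn: size} shows that $\osc_CF\le V$. Thus $F(u)\le\Phi^\star+\theta V\le\Phi^\star+B/K^2$, and so $\mathcal E(K)\ge t_K^2(F(w_K)-\Phi^\star)-B$.
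\end{itemize}
Inserting the last two steps into~\eqref{eqn: summed} yields
\[
t_K^2\big(F(w_K)-\Phi^\star\big)+\eta\sum_{k=2}^K(t_k-1)\sum_aS_{k,a}\le8B.
\]
Both terms on the left are nonnegative. The claims follow from~\eqref{eqn: average}, $t_k\ge(k+1)/2$ and the value of $\eta$.
\end{proof}

The weight $k-1$ in~\eqref{eqn: movement} is essential. Since there are $O(N/m^2)$ windows, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eqn: length}
\sum_{k=2}^K\sum_a\sqrt{S_{k,a}}\le\Big(\sum_{k,a}\frac1{k-1}\Big)^{1/2}\Big(\sum_{k,a}(k-1)S_{k,a}\Big)^{1/2}=O\Big(\frac Nm\sqrt{\log(2K)\log(1/\theta)}\Big).
\end{equation}
The total movement is therefore $\tO(m)$ per window on average, and depends on $K$ only through logarithms.

\section{Amortized cost of the window problems}
\label{sec: cost}

We fix one window and omit its index. A \emph{request} consists of a number $\beta>0$ and a vector $c$. To serve it is to pass from the current accurate pair $(w,p)$ to an accurate pair $(w',p')$ with
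\begin{equation}
\label{eqn: request}
Mw'+\beta p'=c.
\end{equation}
The second line of~\eqref{eqn: method} is a request with $\beta=\eta/t_k$. For any two accurate pairs, write $S=\ip{p'-p}{w'-w}+3\zeta$.

\begin{lemma}
\label{lem: close}
Any two accurate pairs satisfy $S\ge\zeta$ and
\[
\|w'-w\|_w+\|p'-p\|_w^*\le13(\sqrt S+S).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: close}]
By~\eqref{eqn: four}, $D(w,p')+D(w',p)+\zeta\le S$. Theorem~\ref{thm: barrier}(c) gives $\|p'-\nabla\phi(w)\|_w^*\le4(\sqrt S+S)$, and hence $\|p'-p\|_w^*\le5(\sqrt S+S)$. For $r=\|w'-w\|_w$, Theorem~\ref{thm: barrier}(b) gives
\[
S\ge D(w',p)\ge\phi(w')-\phi(w)-\ip{p}{w'-w}\ge\tfrac14\min\{r,r^2\}-\zeta r.
\]
Thus $r\le8S$ if $r\ge1$, and $r^2\le8S$ if $r<1$.
\end{proof}

We serve a request by a sequence of \emph{moves} between accurate pairs. The length of a move from $w$ to $w'$ is $\|w'-w\|_w$. Suppose for now that at each current point $w$ we have a pixelwise block diagonal matrix $Z$ with
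\begin{equation}
\label{eqn: stale}
\tfrac{10}{11}\nabla^2\phi(w)\preceq Z\preceq\tfrac{11}{10}\nabla^2\phi(w),
\end{equation}
and a solver for $M+\beta Z$. The next bound depends only on $S$, and not on the size of the step in the seminorm $\|\cdot\|_M$.

\begin{lemma}
\label{lem: bisection}
A request can be served with $O((1+\sqrt S)\log(1/\zeta))$ linear solves and $O(m^2)$ further operations per solve, where $S$ refers to the initial and final pairs. Each move has length at most $1/20$, and the total length of the moves is $O(\sqrt S)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: bisection}]
Let $c_0=Mw+\beta p$ for the initial pair, and let $c_\tau=(1-\tau)c_0+\tau c$. We process intervals $I=[\tau,\tau']$ recursively, starting with $[0,1]$. When $I$ is processed, the current pair $(w,p)$ satisfies $Mw+\beta p=c_\tau$. We compute
\[
d_I=(M+\beta Z)^{-1}(c_{\tau'}-c_\tau).
\]
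If $\|d_I\|_Z\le0.01$, then $I$ \emph{passes}, and we reach $\tau'$ in one move as described below. Otherwise $I$ \emph{fails}, and we process its left half and then its right half. Since $M\succeq0$, every vector $v$ satisfies
\begin{equation}
\label{eqn: resolvent}
\|\beta(M+\beta Z)^{-1}v\|_Z\le\|v\|_{Z^{-1}},\qquad\|(M+\beta Z)^{-1}Mv\|_Z\le\|v\|_Z.
\end{equation}
\begin{itemize}
\item[\textbf{(1)}] \emph{A passing interval.} Consider the map
\[
T(v)=(M+\beta Z)^{-1}\big(c_{\tau'}+\beta Zv-\beta\nabla\phi(v)\big)
\]
on the ball $\|v-w\|_Z\le0.04$. On this ball $\|v-w\|_w\le1/20$. By~\eqref{eqn: stale} and Theorem~\ref{thm: barrier}(a),
\[
\|I-Z^{-1/2}\nabla^2\phi(v)Z^{-1/2}\|\le\tfrac12,
\]
where $I$ here denotes the identity. By~\eqref{eqn: resolvent}, $T$ is $\frac12$-Lipschitz in $\|\cdot\|_Z$. Moreover,
\[
T(w)-w=d_I+\beta(M+\beta Z)^{-1}(p-\nabla\phi(w))
\]
has $Z$-norm at most $0.02$, so $T$ maps the ball into itself. After $O(\log(1/\zeta))$ iterations from $w$, we have points $v$ and $w'=T(v)$ with $\|w'-v\|_Z\le\zeta$. Put $p'=\nabla\phi(v)+Z(w'-v)$. Then $Mw'+\beta p'=c_{\tau'}$ exactly, and $\|p'-\nabla\phi(w')\|_{Z^{-1}}\le\zeta/2$. Since $\nabla^2\phi(w')\succeq Z/2$, the new pair is accurate.

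\item[\textbf{(2)}] \emph{Termination.} The domain is bounded, so Theorem~\ref{thm: barrier}(a) bounds $\nabla^2\phi$, and hence $Z$, below by a fixed positive multiple of the identity. By~\eqref{eqn: resolvent}, all sufficiently short intervals pass. The recursion is therefore finite, and exactly one pair is computed at each endpoint of a processed interval.

\item[\textbf{(3)}] \emph{The number of failures.} For a processed interval $I$, let $\delta w$ and $\delta p$ be the differences of the pairs at its endpoints, and let $s_I=\ip{\delta p}{\delta w}$. Put $s_0=5\cdot10^{-8}$. Lemma~\ref{lem: close} gives $s_I\ge-2\zeta\ge-s_0/20$. Since $c_{\tau'}-c_\tau=M\delta w+\beta\,\delta p$, it also gives, with $S_I=s_I+3\zeta$,
\[
\|d_I\|_Z\le\|\delta w\|_Z+\|\delta p\|_{Z^{-1}}\le14(\sqrt{S_I}+S_I).
\]
Hence every failing interval has $s_I\ge s_0$.

Let $I$ fail, with halves $I'$ and $I''$. Let $(\hat w,\hat p)$ be the pair at its midpoint minus the average of the pairs at its endpoints. Since $c_\tau$ is affine in $\tau$, we have $M\hat w+\beta\hat p=0$. Therefore
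\begin{equation}
\label{eqn: halving}
s_{I'}+s_{I''}=\tfrac12s_I+2\ip{\hat p}{\hat w}\le\tfrac12s_I.
\end{equation}
We claim that $I$ contains at most $4\sqrt{s_I/s_0}-2$ failing intervals, including itself, and argue by induction. If neither half fails, use $s_I\ge s_0$. If both fail, use $\sqrt{s_{I'}}+\sqrt{s_{I''}}\le\sqrt{s_I}$, which follows from~\eqref{eqn: halving}. If only one fails, say $I'$, then $s_{I'}\le s_I/2+s_0/20\le0.55\,s_I$, and the claim follows from $4(1-\sqrt{0.55})>1$.
\end{itemize}
The number of moves is one more than the number of failures, which proves the cost bound. If some interval fails, then $S\ge s_0$, and there are $O(\sqrt S)$ moves. Otherwise there is one move, of length at most $\min\{1/20,\,13(\sqrt S+S)\}=O(\sqrt S)$.
\end{proof}

The next lemma supplies the solver. It is the step that requires two dimensions. We follow the approach of~\citep{dong2023} and include a proof of the form needed here.

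\begin{lemma}
\label{lem: dissection}
Let $Y$ be a positive definite matrix on a window that couples only pixels at distance at most $2\rho$. After $O(m^\omega\log(2m))$ operations of preprocessing, a system with matrix $Y$ can be solved in $O(m^2\log(2m))$ operations. A change of the diagonal blocks at $k$ pixels that keeps $Y$ positive definite can be processed in $O(m^2\min\{k,m\}^{\omega-2}\log(2m))$ operations.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: dissection}]
Starting from the window, split each rectangle $U$ by a central strip $\Sigma_U$ of width $2\rho$ that cuts its longer side. When both sides are at most $6\rho$, stop and put $\Sigma_U=U$. Let $\partial U$ consist of the pixels of the window outside $U$ within distance $2\rho$ of it. At depth $j$ there are at most $2^j$ rectangles, and each has $n_U:=|\Sigma_U\cup\partial U|=O(m2^{-j/2})$. Hence $\sum_Un_U^2=O(m^2\log(2m))$.

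Eliminate the strips from the leaves upward. The frontal matrix $Y^U$ is indexed by $\Sigma_U\cup\partial U$. It is the sum of the entries of $Y$ on this set with a row or column in $\Sigma_U$ and the Schur complements received from the children. Index its blocks by $1$ for $\Sigma_U$ and $2$ for $\partial U$. The block $Y^U_{11}$ is positive definite, being a Schur complement of a principal submatrix of $Y$. We store $Y^U$ and $J=(Y_{11}^U)^{-1}$, and pass $Y^U_{22}-Y^U_{21}JY^U_{12}$ to the parent. This costs $O(n_U^\omega)$ per rectangle. Forward and backward substitution cost $O(n_U^2)$ per rectangle.

Suppose that $Y^U$ changes by $PQ^T$, where $P$ and $Q$ have $r\le n_U$ columns. Put $\Gamma=(I+Q_1^TJP_1)^{-1}$, which exists because the new pivot block is invertible. By the Woodbury formula, $J$ changes by $-JP_1\Gamma Q_1^TJ$, and the Schur complement changes by
\[
(P_2-Y^U_{21}JP_1)\,\Gamma\,(Q_2-Y^U_{21}JQ_1)^T.
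\]
This change again has a factorization with $r$ columns. Splitting all products into $r\times r$ blocks, we compute the updates in $O(n_U^2r^{\omega-2})$ operations. If $r>n_U$, we add the explicit changes to $Y^U$, recompute in $O(n_U^\omega)$ operations, and pass on a factorization with at most $\min\{r,O(n_U)\}$ columns. (For $r=O(n_U)$ the displayed formula supplies it, and otherwise the trivial factorization does.) The number of columns is thus at most a constant times the number of changed pixels in $U$. Each rectangle costs $O(n_U^2\min\{k,m\}^{\omega-2})$, and summation completes the proof.
\end{proof}

\begin{theorem}
\label{thm: cost}
Under the assumptions of Theorem~\ref{thm: damped}, one cycle can be carried out deterministically in
\[
\tO\big(N(K+m^{\omega-3/2})\big)
\]
operations, where $m=\min\{h,n\}$ and $\tO$ hides a fixed power of $\log(NK+V/\Delta)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: cost}]
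We first maintain~\eqref{eqn: stale} in one window, then treat the first iteration, and finally add the costs.
\begin{itemize}
\item[\textbf{(1)}] \emph{Maintaining $Z$.} For each pixel we store the Hessian of its barrier at the time of its last \emph{refresh}. Let $Z_0$ be the resulting block diagonal matrix. We apply Lemma~\ref{lem: dissection} to $M+\beta_0Z_0$ and put $Z=(\beta_0/\beta)Z_0$. Initially, and whenever $\beta$ differs from $\beta_0$ by a factor above $1.01$, we \emph{rebuild}: we set $\beta_0=\beta$, refresh all pixels, and restart the schedule below. A rebuild costs $\tO(m^\omega)$.

A move has pixel lengths $\ell_i=\|w_i'-w_i\|_{w_i}$, and its length is $\|\ell\|\le1/20$. By Theorem~\ref{thm: barrier}(a), it changes the Hessian at pixel $i$ by a factor at most $e^{3\ell_i}$. Since $1.01\,e^{3/40}<1.1$, it suffices to keep the accumulated length of each pixel since its last refresh below $1/40$.

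Group consecutive moves into batches, closing a batch as soon as its total length reaches $1/80$. Let $\ell^{(q)}$ be the sum of the vectors $\ell$ in batch $q=1,2,\dots$, so that $\|\ell^{(q)}\|\le1$. Put $H=\lceil\log_2m\rceil+1$. When batch $q$ closes, let $2^e$ be the largest power of two dividing $q$. If $2^e\ge m$, refresh all pixels. Otherwise refresh each pixel $i$ for which
\[
\ell_i^{(q-2^{e'}+1)}+\dots+\ell_i^{(q)}\ge\frac1{160H}\qquad\text{for some }0\le e'\le e.
\]
The closed batches since the last refresh of a pixel split into at most $2H$ such dyadic blocks, none of which triggered a refresh. They contribute less than $1/80$, and so does the open batch. This proves~\eqref{eqn: stale}.

The sum over a block of $2^{e'}$ batches has Euclidean norm at most $2^{e'}$. Hence $O(H^24^e)$ pixels are refreshed when batch $q$ closes. Since $\omega\ge5/2$, Lemma~\ref{lem: dissection} bounds the cost by
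\[
\tO\big(m^2\min\{4^e,m\}^{\omega-2}\big)=\tO\big(\min\{2^e,m\}\,m^{\omega-1/2}\big).
\]
The average of $\min\{2^e,m\}$ over any initial segment of batches is $O(H)$. The updates thus cost $\tO(m^{\omega-1/2})$ per unit of length. By Lemma~\ref{lem: bisection}, the amortized cost of a request, apart from rebuilds, is
\begin{equation}
\label{eqn: amortized}
\tO\big(m^2+m^{\omega-1/2}\sqrt S\big).
\end{equation}

\item[\textbf{(2)}] \emph{The first iteration.} In window $a$ we must solve $\nabla\Psi(w)+\eta p=0$, where
\[
\Psi(w)=\ip{\nabla_aF(\bar w)}{w}+\tfrac12\|w-\bar w_a\|_{M_a}^2.
\]
By~\eqref{eqn: size}, $\Psi$ has oscillation at most $5V$ on the feasible set. Let $j\ge0$ be minimal with $2^j\eta\ge5V$. Starting from the accurate pair $(w_a^c,0)$, we serve the requests $\nabla\Psi(w')+\beta p'=0$ for $\beta=2^j\eta,2^{j-1}\eta,\dots,\eta$.

For the first request, convexity gives $\ip{p'}{w'-w_a^c}\le(\Psi(w_a^c)-\Psi(w'))/\beta\le1$. For each later one, the previous pair satisfies $\nabla\Psi(w)+2\beta p=0$. Monotonicity of $\nabla\Psi$ gives $\ip{2p-p'}{w'-w}\ge0$. By Theorem~\ref{thm: barrier}(d) and Lemma~\ref{lem: close},
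\[
S-3\zeta\le\ip{p}{w'-w}\le4\nu m^2+13\zeta(\sqrt S+S).
\]
Thus each of these $j+1=\tO(1)$ requests has $\sqrt S=O(m)$.

\item[\textbf{(3)}] \emph{The total.} Each of the $O(N/m^2)$ windows serves $K+j$ requests. By step (2) and~\eqref{eqn: length}, the sum of $\sqrt S$ over all requests in all windows is $\tO(N/m)$. So~\eqref{eqn: amortized} sums to $\tO(NK+Nm^{\omega-3/2})$. The weight $\beta$ decreases from $2^j\eta$ to $\eta/t_K$, so each window is rebuilt $\tO(1)$ times, at total cost $\tO(Nm^{\omega-2})$. All remaining work in~\eqref{eqn: method} is $O(N)$ per iteration.\qedhere
\end{itemize}
\end{proof}

\section{Accelerated linear convergence of windowed FISTA}
\label{sec: linear}

Suppose that $\mu I\preceq A^TA\preceq LI$ with known $\mu>0$ and $L$, and let $\kappa=L/\mu$. We repeat the cycle with
\begin{equation}
\label{eqn: choice}
h=2\rho\lceil\kappa^{1/2-\gamma}\rceil,\qquad K=\big\lceil\sqrt{96C_\rho}\,\kappa^\gamma\big\rceil,\qquad R=\sqrt{2\Delta/\mu},
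\end{equation}
halving $\Delta$ each time. In this section $x^{(j)}$ denotes the output of cycle $j$.

\begin{theorem}
\label{thm: general}
Let $A$ be $\rho$-local with $\mu I\preceq A^TA\preceq LI$, and let $g$ be admissible. Suppose we are given $x^{(0)}\in\operatorname{dom}g$, a positive $\Delta_0\ge\frac12\|A(x^{(0)}-x^\star)\|^2$, and a bound $V$ for $V(\cdot)$ on $\operatorname{dom}g$. Then, for all $j\ge1$,
\begin{equation}
\label{eqn: linear}
\Phi(x^{(j)})-\Phi^\star\le2^{-j}\Delta_0,\qquad\|G(x^{(j)})\|^2\le2L\cdot2^{-j}\Delta_0.
\end{equation}
Cycle $j$ costs $\tO(N\kappa^\gamma)$ operations, where $\tO$ hides a fixed power of $\log(N\kappa+2^jV/\Delta_0)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: general}]
If $\frac12\|A(\bar x-x^\star)\|^2\le\Delta$, then $\|\bar x-x^\star\|\le R$, so~\eqref{eqn: input} holds. By~\eqref{eqn: choice}, $LR^2/h^2\le\kappa^{2\gamma}\Delta/2$. The bound~\eqref{eqn: rate} is therefore at most
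\[
\frac{32C_\rho}{96C_\rho\kappa^{2\gamma}}\cdot\frac32\kappa^{2\gamma}\Delta=\frac\Delta2.
\]
By~\eqref{eqn: growth}, the output is a valid input with $\Delta/2$ in place of $\Delta$. Induction gives the first bound in~\eqref{eqn: linear}, and~\eqref{eqn: ista} gives the second. By~\eqref{eqn: balance}, $K+h^{\omega-3/2}=O(\kappa^\gamma)$, so Theorem~\ref{thm: cost} gives the cost.
\end{proof}

For the $\ell_1$-penalty, one ISTA step before each cycle removes the need for a bounded domain. It also makes the cost of a cycle independent of the data and of the accuracy already reached. This is our main result.

\begin{theorem}
\label{thm: lasso}
Let $A$ be $\rho$-local with $\mu I\preceq A^TA\preceq LI$. Let the pixels be scalar, and let $g_i(t)=\lambda_i|t|$, $\lambda_i\ge0$, restricted to a closed interval with nonempty interior, possibly all of $\mr$. Given $x^{(0)}$ and a positive $\Delta_0\ge\Phi(x^{(0)})-\Phi^\star$, a deterministic algorithm produces points satisfying~\eqref{eqn: linear} at a cost of $O(N\kappa^\gamma\,\mathrm{polylog}(N\kappa))$ operations each. In particular, for $0<\varepsilon\le1/2$, problem~\eqref{eqn: lasso} is solved to objective error $\varepsilon\|b\|^2$ in
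\[
O\big(N\kappa^\gamma\,\mathrm{polylog}(N\kappa)\log(1/\varepsilon)\big)
\]
operations, uniformly in $b$ and $\lambda$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: lasso}]
Suppose that $\Phi(x)-\Phi^\star\le\Delta$, and let $\bar x=x-G(x)/L$. By~\eqref{eqn: ista}, $\Phi(\bar x)-\Phi^\star\le\Delta$ and $\|G(x)\|^2\le2L\Delta$. The optimality condition of the proximal step gives
\[
v:=(I-A^TA/L)G(x)\in\partial\Phi(\bar x),\qquad\|v\|R\le2\sqrt\kappa\,\Delta.
\]
Define $\psi_i(t)=\nabla_if(\bar x)(t-\bar x_i)+g_i(t)-g_i(\bar x_i)$. Then $\psi_i(t)-v_i(t-\bar x_i)\ge0$ for all $t$. Convexity of $f$ gives $\sum_i\psi_i(x_i^\star)\le\Phi^\star-\Phi(\bar x)\le0$, and~\eqref{eqn: growth} gives $\|x^\star-\bar x\|\le R$. Hence
\[
\sum_i\big[\psi_i(x_i^\star)-v_i(x_i^\star-\bar x_i)\big]\le2\sqrt\kappa\,\Delta.
\]
All terms are nonnegative, so both $\bar x_i$ and $x_i^\star$ belong to
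\[
I_i=\big\{t:\ |t-\bar x_i|\le R,\ \ \psi_i(t)-v_i(t-\bar x_i)\le2\sqrt\kappa\,\Delta\big\}.
\]
This is a compact interval with nonempty interior, computable in $O(1)$ operations.

Restricting each $g_i$ to $I_i$ preserves the minimizer and makes $g$ admissible. Indeed, we use the representation after Definition~\ref{defn: admissible} if $0\in\intr I_i$, and $C_i=I_i$ otherwise. In both cases the oscillation in~\eqref{eqn: size} equals the total variation of $\psi_i$ on $I_i$. Since $\psi_i$ is convex and $|\psi_i|\le4\sqrt\kappa\,\Delta$ there, this is at most $16\sqrt\kappa\,\Delta$. Together with $LR^2=2\kappa\Delta$, we obtain $V(\bar x)\le18N\kappa\Delta$.

As in Theorem~\ref{thm: general}, one cycle on the restricted problem gives objective error at most $\Delta/2$. Now $V/\Delta=18N\kappa$, so Theorem~\ref{thm: cost} gives the stated cost. For~\eqref{eqn: lasso}, start from $x^{(0)}=0$ and $\Delta_0=\|b\|^2/2$; the case $b=0$ is trivial.
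\end{proof}

Adding a small quadratic term preserves locality, so singular matrices are covered as well.

\begin{corollary}
\label{coro: convex}
Let $A$ be $\rho$-local with $\|A\|^2\le L$. Suppose we are given $x^{(0)}\in\operatorname{dom}g$, a bound $R\ge\|x^{(0)}-x^\star\|$, and $0<\varepsilon\le LR^2$. Let $g$ be as in Theorem~\ref{thm: lasso}, or admissible with $V(\cdot)\le V$ on its domain. Then a point with $\Phi(x)-\Phi^\star\le\varepsilon$ can be computed in
\[
\tO\big(N(LR^2/\varepsilon)^\gamma\big)
\]
operations. Here $\tO$ hides a fixed power of $\log(NLR^2/\varepsilon)$ in the first case, and of $\log(N(LR^2+V)/\varepsilon)$ in the second.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{coro: convex}]
Add $\frac\mu2\|x-x^{(0)}\|^2$ to $f$, with $\mu=\varepsilon/R^2\le L$. This appends the rows $\sqrt\mu I$ to $A$, and the new condition number is at most $2LR^2/\varepsilon$. The minimum increases by at most $\varepsilon/2$, and the new minimizer is within distance $R$ of $x^{(0)}$. It suffices to solve the new problem to error $\varepsilon/2$. In the first case, take one ISTA step and apply Theorem~\ref{thm: lasso} with $\Delta_0=LR^2$, which is valid by~\eqref{eqn: ista}. In the second, the new size~\eqref{eqn: size} is $O(V)$, and Theorem~\ref{thm: general} applies with the same $\Delta_0$.
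\end{proof}

We finish with total variation. Let $\mathcal D$ be the forward difference gradient on $\Lambda$, which is $1$-local with $\|\mathcal D\|^2\le8$. Let $\mathrm{TV}(u)=\sum_i\|(\mathcal Du)_i\|$.

\begin{corollary}
\label{coro: tv}
Let $0<\delta\le1$ and $\lambda>0$. Each of the following can be computed in $\tO(N\delta^{-2\gamma})$ operations, where $\tO$ hides a fixed power of $\log(N(1+\|b\|/\lambda)/\delta)$.
\begin{itemize}
\item[\textbf{(1)}] An image $u$ with $\|u-u^\star\|\le\delta\lambda\sqrt N$, where $u^\star$ minimizes $\frac12\|u-b\|^2+\lambda\mathrm{TV}(u)$.
\item[\textbf{(2)}] For $\lambda\le1$ and a $\rho$-local $A$ with $\|A\|\le1$, an image that minimizes $\frac12\|Au-b\|^2+\lambda\mathrm{TV}(u)$ over $[0,1]^\Lambda$ to additive error $N\delta$.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{coro: tv}]
For (1), we have $u^\star=b-\mathcal D^Tx^\star$, where $x^\star$ minimizes $\frac12\|\mathcal D^Tx-b\|^2$ subject to $\|x_i\|\le\lambda$ for all $i$~\citep{chambolle2004}. Apply Corollary~\ref{coro: convex} from zero with $L=8$, $R^2=N\lambda^2$ and $\varepsilon=N\lambda^2\delta^2/2$. By~\eqref{eqn: growth}, $u=b-\mathcal D^Tx$ has the required accuracy.

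For (2), minimize
\[
\frac12\|Au-b\|^2+\frac1{2\delta}\|\mathcal Du-z\|^2+\lambda\sum_i\|z_i\|\qquad\text{over }u_i\in[0,1],\ \|z_i\|\le2.
\]
This problem is local and admissible. The choice $z=\mathcal Du$ shows that its minimum is at most the original one. Since $\lambda r\le r^2/(2\delta)+\delta/2$ for $r\ge0$, the original objective at $u$ exceeds the new objective at $(u,z)$ by at most $N\delta/2$. Apply Corollary~\ref{coro: convex} from zero with $L=10/\delta$, $R^2=5N$ and $\varepsilon=N\delta/2$.

In both parts $LR^2/\varepsilon=O(\delta^{-2})$, and $V/\varepsilon$ is bounded by a polynomial in $N$, $1/\delta$ and $1+\|b\|/\lambda$.
\end{proof}

\section{Conclusion and discussion}
\label{sec: discussion}

For local least-square models on two-dimensional images, the factor $\sqrt\kappa$ in the cost of FISTA can be replaced, up to logarithms, by $\kappa^{1/4}$, or by $\kappa^{3/10}$ with classical matrix multiplication. Wide windows reduce the number of iterations, and barrier damping allows their factorizations to be reused. There is no conflict with black-box lower bounds, because the method uses the entries of $A$.

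These are bounds on exact arithmetic operations. The constants are large and grow with the radius of the blur. We have not analyzed rounding errors or run numerical experiments, and we make no claim that the method as written is faster at usual image sizes. As in~\citep{li2022linear}, the linear rate also requires a known lower bound $\mu$.

Two questions remain open. The first is whether the exponent $1/4$ can be lowered; we prove no lower bound. The second concerns three dimensions. The argument of Theorem~\ref{thm: damped} carries over, but a nested dissection solve on a cube of side $h$ costs of order $h$ operations per voxel, which cancels the saving in iterations. A gain there would require a faster way to solve the slowly changing linear systems on the windows.

\end{document}
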